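# RELUCTANT COORDINATE DESCENT FOR NONDIFFERENTIABLE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Coordinate descent can stall far from the minimum of a nondifferentiable convex function. Edgeworth's algorithm for $\ell_1$ regression is the classic example. This paper removes the defect while keeping both the coordinate directions and the descent property. Instead of taking the best value of a parameter, we draw $k$ improving values at random and keep the worst. From a random start, and with nondecreasing constants $k_m$, the resulting algorithm minimizes every coercive convex function if and only if $k_m\to\infty$ and $\sum_m 1/k_m=\infty$. A schedule requiring no tuning gives error $O(\sqrt{\log N/N})$ after $N$ sweeps. A large constant $k$ gives geometric convergence on piecewise linear convex functions. On nonconvex Lipschitz functions, all but a vanishing fraction of the iterates approach the stationary points. In lasso penalized $\ell_1$ regression, an update costs $O(n)$ operations, and the algorithm reaches the minimum from zero slopes on every data set. Conversely, any rule that always secures a fixed fraction of the available decrease can be trapped. Proofs appear in the Appendix.

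*Key words and phrases.* Edgeworth's algorithm, descent property, overrelaxation, lasso, convergence.

**1. Introduction.** By a coordinate descent algorithm we mean one that changes a single parameter at a time and never increases the objective function. Wu and Lange (2008) made a strong case for such algorithms in lasso penalized $\ell_1$ regression. Given responses $y_i$ and predictors $x_{ij}$, the task there is to minimize

$$(1)\qquad f(\theta)=\sum_{i=1}^n\Big|y_i-\mu-\sum_{j=1}^p x_{ij}\beta_j\Big|+\lambda\sum_{j=1}^p|\beta_j|$$

over $\theta=(\mu,\beta_1,\ldots,\beta_p)$, where $\lambda>0$. Following Edgeworth (1887), they replace one parameter at a time by a weighted median. The updates are cheap, but they can come to rest at a point that is optimal along each axis without being a minimum. Wu and Lange single out the repair of Edgeworth's algorithm, at no great cost in speed, as a pressing open problem.

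The obstacle is general and has long been recognized [Warga (1963)]. Convergence theory for coordinate descent assumes that the nondifferentiable part of the objective is separable, or imposes a regularity condition to the same effect [Tseng (2001)]. Recent treatments of $\ell_1$ and quantile regression still rest on this condition [Kim and Basu (2025) and Naik and Kundu (2026)].

Existing remedies are of two kinds. The first gives up descent on $f$. It includes $\epsilon$-relaxation for network flows [Bertsekas and Eckstein (1988)], coordinate subgradient steps [Dang and Lan (2015)], and smoothing and primal-dual methods [Yi and Huang (2017) and Alacaoglu et al. (2017)]. The second gives up the coordinate directions. Li and Arce (2004) and Friedman et al. (2007) add directions adapted to a particular problem. General line search and direct search methods use directions that are dense in the sphere [Audet and Dennis (2006) and Riis et al. (2022)]. The recent complexity bound of Palmieri et al. (2026) accordingly pays for the wait until a random direction hits a small spherical cap.

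We will prove that neither sacrifice is necessary. Coordinate descent becomes trapped because it takes too much of the decrease on offer. An algorithm that takes little, and is free to land on either side of the line minimum, converges for every coercive convex function, with explicit polynomial rates. To our knowledge it is the first coordinate descent algorithm shown to do so. It uses only the ordering of the values of $f$ along the current coordinate line.

The ingredients of the update have a history. Reluctant dynamics, which favor small improvements, have been studied as heuristics for spin glasses and combinatorial search [Bussolari et al. (2003) and Basseur and Goëffon (2015)]. Shrinking a level set through the worst of $k$ uniform points, with random labels to break ties, is the device behind nested sampling [Skilling (2006)]. The case $k=1$ is a coordinate relative of improving hit-and-run [Zabinsky et al. (1993)], and jumping across a level set is familiar from overrelaxed slice sampling [Neal (2003)]. Our main estimate combines forward and time-reversed bounds in the spirit of Lyons and Zheng (1988) and Crooks (1999). It requires no mixing or ergodicity.

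Section 2 defines the algorithm, and Section 3 specializes it to $\ell_1$ regression. Section 4 states the convergence results for convex functions, and Section 5 drops convexity. Section 6 takes up the choice of $k$ and shows that reluctance is necessary. Section 7 lists limitations and open questions.

**2. Reluctant coordinate descent.** Throughout, $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz and coercive, meaning that $f(\theta)\to\infty$ as $\|\theta\|_2\to\infty$. Finite convex functions are automatically locally Lipschitz. Suppose that $\theta_j$ is due for an update. Let $t$ be its current value, and let $\phi$ denote $f$ as a function of this parameter alone.

To break ties, we carry along with $\theta$ a label $u\in(0,1)$, which is initially an independent uniform deviate. Writing len for Lebesgue measure on the line, define the rank of the pair $(t,u)$ by

$$\Lambda(t,u)=\operatorname{len}\{\phi<\phi(t)\}+u\operatorname{len}\{\phi=\phi(t)\}.$$

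The set $\{\Lambda<v\}$ has area $v$ for every $v>0$, as we check in the Appendix. If the current rank $v=\Lambda(t,u)$ is 0, the update is skipped. Otherwise, the new pair $(t',u')$ is drawn from the density

$$(2)\qquad k\,v^{-k}\,\Lambda(t',u')^{k-1}\,1_{\{\Lambda(t',u')<v\}}.$$

For an integer $k$, this means drawing $k$ improving pairs uniformly and keeping the worst. Any real $k\ge1$ is allowed. The new rank is $ve^{-s}$, where $s$ is exponential with mean $1/k$ and independent of the past. Since a lower rank implies $\phi(t')\le\phi(t)$, the descent property holds. The update is unchanged when $f$ is replaced by a strictly increasing function of $f$, and it commutes with rescaling of the parameters.

Unless we say otherwise, iteration $m$ selects its coordinate $j_m$ uniformly at random and uses $k=k_m$, where $1\le k_1\le k_2\le\cdots$ is a fixed schedule. We write $\theta^m$ for the result and call $d$ consecutive iterations a sweep.

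For convex $f$ the labels can be forgotten, and no repeated sampling is needed. Each set $\{\phi\le y\}$ is then an interval, which we call a chord. If $t$ does not minimize $\phi$, then $v$ is the length of the chord with endpoint $t$. We draw $s$, find the chord $[t_-,t_+]$ of length $ve^{-s}$, and move to one of its ends with probabilities

$$(3)\qquad \Pr(t'=t_-)=\frac{\phi'(t_+)}{\phi'(t_+)-\phi'(t_-)},\qquad \Pr(t'=t_+)=\frac{-\phi'(t_-)}{\phi'(t_+)-\phi'(t_-)}.$$

The derivatives exist almost surely. The probabilities follow from (2) because the two ends move at speeds $1/|\phi'(t_\pm)|$ as the level varies. If $t$ already minimizes $\phi$, or if the interval of minimizers is longer than $ve^{-s}$, then $t'$ is uniform on that interval. For quadratic $\phi$, the update is relaxation with a factor $1+e^{-s}$ or $1-e^{-s}$ chosen by a coin toss.

It may help to explain informally why this works. Exact minimization makes the current coordinate stationary, but it also collapses the distribution of the iterate onto the kinks of $f$. The probabilities (3) make the partial derivative vanish on average, while volume contracts only by the factor $e^{-s}$. If the $d$ possible updates led to very different distributions, then mixing them would spread the iterate out faster than this slight contraction could offset. Inside a bounded level set such spreading cannot go on. The $d$ distributions must therefore be similar most of the time, and then all $d$ partial derivatives are simultaneously small on average.

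**3. Reluctant coordinate descent for $\ell_1$ regression.** For the objective (1) we have $d=p+1$. Up to an additive constant,

$$\phi(t)=\sum_i w_i|t-z_i|$$

with at most $n+1$ terms, where the $w_i$ and $z_i$ are the weights and points of Edgeworth's weighted median. The update is skipped precisely when both directional derivatives are positive. When $\beta_j=0$ and no residual $r_i$ vanishes, this is the usual test $|\sum_i x_{ij}\operatorname{sgn}(r_i)|<\lambda$. Poor predictors are thus dismissed by a single inner product.

To carry out an update, first locate the weighted median. Then solve $\phi(\tilde t)=\phi(t)$ on its far side, and put $h=\frac12|\tilde t-t|e^{-s}$. Apart from the flat case described above, the new chord is $[c-h,c+h]$, where $\phi(c+h)=\phi(c-h)$. This condition reads

$$(4)\qquad \sum_i w_i\max\{-h,\min\{h,c-z_i\}\}=0.$$

Hence $c$ is a weighted Huber estimate of location with threshold $h$, and the parameter moves to $c\pm h$ according to (3). Edgeworth's update is the limit $h\to0$.

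Both equations are monotone and piecewise linear with $O(n)$ breakpoints. They can be solved by sorting in $O(n\log n)$ operations or by repeated median selection in $O(n)$ operations [Brucker (1984)]. Only the residuals need to be maintained, and no matrix operations occur.

**4. Convergence of the algorithms.** No coordinate descent algorithm can leave a strict coordinatewise minimum, so some starting points must be excluded. Let $f^*$ be the minimum value of $f$, and put $\Delta_m=f(\theta^m)-f^*$. By a *random start* we mean that $\theta^0$ has a bounded density $\rho$ vanishing outside a level set $K=\{f\le f^*+\Delta\}$. For $0<\alpha<1$, define

$$(5)\qquad V=\operatorname{vol}(K)\sup\rho,\qquad H_m=\log V+2\sum_{l=1}^m\frac1{k_l}+4\log\frac1\alpha.$$

If $\theta^0$ is uniform on a cube of side $r$, and $K$ fits in a cube of side $R$, then $\log V\le d\log(R/r)$. A tiny perturbation of any initial guess is therefore enough.

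We abbreviate $\partial f/\partial\theta_j$ by $\partial_jf$. These derivatives exist almost everywhere, and suprema involving them are essential suprema. For a minimum point $\theta^*$, let

$$G=\sup_{\theta\in K}\Big\{\sum_{j=1}^d\big[(\theta_j-\theta_j^*)\,\partial_jf(\theta)\big]^2\Big\}^{1/2}.$$

This constant is finite and does not depend on the units of the parameters. Our main result is the following.

PROPOSITION 1. *Let $f$ be convex, and use a random start.*

(a) *If $k_m\to\infty$ and $\sum_m1/k_m=\infty$, then almost surely $f(\theta^m)\to f^*$, and every cluster point is a minimum point. If either condition fails, then there are a piecewise linear convex function and a random start for which convergence fails with positive probability.*

(b) *Take $k_m=1+m/d$. After $N$ sweeps, with probability at least $1-\alpha$,*

$$f(\theta^{Nd})-f^*\le\frac{2\Delta}N+G\Big(3\sqrt{\frac HN}+\frac{2H}N\Big),$$

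*where $H=\log V+2d\log(1+N)+4\log(1/\alpha)$.*

Part (a) implies convergence from almost every starting point. It covers penalized quantile regression, the primal support vector machine, the fused lasso and overlapping group penalties, provided the objective is coercive.

Part (b) concerns the last iterate, and its schedule involves no knowledge of $f$. Suppose that $|\partial_jf|\le L$ and $\|\theta-\theta^*\|_2\le R$ on $K$, so that $G\le LR$. From a start in a small cube, accuracy $\epsilon$ then takes on the order of $dL^2R^2/\epsilon^2$ sweeps, apart from logarithms. This matches the corresponding bound for the coordinate subgradient method, which uses tuned step sizes and averaging and lacks the descent property [Dang and Lan (2015)].

Convergence is much faster when the minimum is sharp. Suppose that on $K$

$$(6)\qquad |\partial_jf(\theta)|\le L\ \text{ for all }j,\qquad f(\theta)-f^*\ge\sigma\operatorname{dist}(\theta,\operatorname{argmin}f)$$

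with $\sigma>0$, and put $\kappa=\max\{1,L/\sigma\}$. Hoffman (1952) proved that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Every maximum of finitely many affine functions that attains its minimum therefore satisfies (6) on all of $\mathbb R^d$. In particular, (1) does so for every data set, whether or not its minimum point is unique.

PROPOSITION 2. *Let $f$ be convex and satisfy* (6), *and use a random start. If $m\ge200\kappa^2dH_m$, then with probability at least $1-\alpha$,*

$$f(\theta^m)-f^*\le\Delta\exp\Big(-\frac m{4dk_m}\Big).$$

*For a constant $k\ge800d\kappa^2$, the condition on $m$ holds after $400\kappa^2[\log V+4\log(1/\alpha)]$ sweeps.*

A random start is unattractive when $p\gg n$ because it makes every coefficient nonzero. In regression we can do without it. Moreover, the number of parameters that actually move replaces $d$ in the requirement on $k$.

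PROPOSITION 3. *Let $f$ be the objective* (1) *for arbitrary data, with global constants in* (6). *Start from $\beta=\mathbf 0$ and any $\mu$ different from all the $y_i$. Let $S$ be the set of parameters that ever move, and let $k_\infty=\lim k_m\le\infty$. Almost surely on the event $\{k_\infty\ge800|S|\kappa^2\}$,*

$$f(\theta^m)-f^*\le\Delta_0\exp\Big(-\frac m{4dk_m}\Big)\qquad\textit{for all large }m.$$

*In particular, this bound holds almost surely whenever $k_m\to\infty$.*

Random selection of the coordinates is not essential either, although our bound for the cyclic order is weaker in $d$.

PROPOSITION 4. *Let $f$ be convex, and use a random start. Update the coordinates cyclically, with $k=i+1$ throughout sweep $i$. If $G_1=\sum_j\sup_K|(\theta_j-\theta^*_j)\,\partial_jf(\theta)|$, then*

$$\mathrm E f(\theta^{Nd})-f^*\le\frac{2\Delta}N+G_1\sqrt{\frac{10d\,[\log V+d\log(1+N)]}N}.$$

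*Consequently, $f(\theta^m)\to f^*$ almost surely.*

**5. Nonconvex objective functions.** The update (2) makes sense without convexity, and it can be implemented whenever the level sets of $\phi$ can be computed. An example is $\ell_1$ regression with a piecewise quadratic nonconvex penalty.

The Clarke subdifferential $\partial f(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$. It is compact, it is upper semicontinuous in $\theta$, and it contains $\nabla f(\theta)$ whenever the gradient exists [Clarke (1983)]. A point is stationary if $\mathbf 0\in\partial f(\theta)$. Following Goldstein (1977), but using cubes in place of balls, let $Q_\delta(\theta)$ be the convex hull of the sets $\partial f(z)$ with $\|z-\theta\|_\infty\le\delta$. Let $\gamma_\delta(\theta)$ be the Euclidean distance from $\mathbf 0$ to $Q_\delta(\theta)$.

PROPOSITION 5. *Use a random start, and suppose that $|\partial_jf|\le L$ on $K$ for all $j$. For $\delta>0$ and $m=Nd$, with probability at least $1-\alpha$,*

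$$\frac1m\sum_{l=1}^m\gamma_\delta(\theta^l)\le\frac{2k_m\Delta}{\delta N}+L\Big(3\sqrt{\frac{H_m}N}+\frac{2H_m}N\Big).$$

*If $k_m\to\infty$ and $k_m/m\to0$, then almost surely the fraction of iterates outside any given neighborhood of the stationary set tends to 0.*

For $\epsilon\le L$ and a constant $k$ of order $dL^2/\epsilon^2$, the average falls below $\epsilon$ after

$$O\Big(\frac{dL^2\Delta}{\delta\epsilon^3}+\frac{L^2\log(V/\alpha)}{\epsilon^2}\Big)$$

sweeps. The dependence $\delta^{-1}\epsilon^{-3}$ is the one achieved, for balls, by gradient sampling with unrestricted directions [Davis et al. (2022)].

**6. Selection of the constant $k$.** Reluctance has a price. If $\phi$ is convex, shrinking the chord by the factor $e^{-s}$ secures at least the fraction $1-e^{-s}$ of the available decrease. This guaranteed fraction has mean only $1/(k+1)$. The price cannot be avoided, even for the $\ell_1$ regression problem with two cases

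$$f_A(\theta)=A|\theta_1-\theta_2|+|\theta_1+\theta_2|,\qquad A>1,$$

whose minimum value is 0.

PROPOSITION 6. (a) *Let $0<\omega\le1$ and $A\ge2/\omega$. There is a neighborhood of $(1,1)$ with the following property. If a sequence of coordinate updates starts there, and each update secures at least the fraction $\omega$ of the largest decrease available along its coordinate, then $f_A\ge1$ forever. The order of the coordinates is immaterial.*

(b) *If $k_m\le A(A-1)$ for all $m$, then there is a neighborhood of $(1,1)$ from which reluctant coordinate descent keeps $f_A\ge1$ forever with probability at least $\frac12$.*

For $f_A$ we can take $\kappa=(A+1)/\sqrt2$. Thus the order $\kappa^2$ required of a constant $k$ in Proposition 2 is sharp. Since $\kappa$ is rarely known, it is natural to let $k$ grow. The schedule $k_m=\sqrt{1+m/d}$ satisfies the conditions of Propositions 1(a), 3 and 5 together. In $\ell_1$ regression it eventually gives an error of order $\exp(-\sqrt N/4)$ after $N$ sweeps. Slower growth improves the eventual bound but delays the point at which it is guaranteed.

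**7. Discussion.** Separability of the nondifferentiable part of the objective has been regarded as the boundary of coordinate descent. The results above show that it marks only the limit of rules that insist on substantial progress at each step. Edgeworth's algorithm can be made convergent on all data while keeping its descent property, its $O(n)$ updates and its quick test for poor predictors.

Several limitations should be stated. We report no numerical experiments, and the theory assumes that the one-dimensional updates are exact. On easy problems the reluctant algorithm should be slower than Edgeworth's. For structured objectives, methods that give up descent achieve error $O(1/N)$ rather than $O(1/\sqrt N)$ [Alacaoglu et al. (2017)]. Proposition 3 is asymptotic and does not bound $|S|$. A coefficient that has moved does not return exactly to 0, so model selection needs a final thresholding step.

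Some of the seesaw behavior noted by Wu and Lange (2008) is intrinsic. On the set $\{f_A\le3\}$, a coordinate update changes $\theta_1+\theta_2$ by at most $6/A$. Every coordinate descent algorithm therefore needs at least $A/6$ updates to bring this sum from 2 to 1. This lower bound is of order $\kappa$, while our upper bound is of order $\kappa^2$, and it would be interesting to close the gap. We also do not know whether the factor $d$ in the condition on $k$ is needed, or whether greedy selection of coordinates is compatible with reluctance.

## APPENDIX: CONVERGENCE THEORY

We first establish two properties of a single update. These combine into one inequality for the entire path, from which most of the propositions follow.

Fix a coordinate line and put $M(y)=\operatorname{len}\{\phi\le y\}$. This function is finite, nondecreasing, right continuous and unbounded. Given $v>0$, let $y$ be the smallest number with $M(y)\ge v$. A pair $(t,u)$ has rank less than $v$ if $\phi(t)<y$ and rank at least $v$ if $\phi(t)>y$. Among the pairs with $\phi(t)=y$, those of rank less than $v$ have area $v-M(y-)$. Hence $\{\Lambda<v\}$ has area $v$. In other words, $\Lambda$ carries area on $\mathbb R\times(0,1)$ to length on $(0,\infty)$, and $\{\Lambda=0\}$ is a null set.

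Write $\mathrm E_{t,u}$ for expectation over one update from $(t,u)$.

LEMMA A.1. *For every Borel function $h\ge0$,*

$$\iint \mathrm E_{t,u}[e^{-s}h(t',u')]\,dt\,du=\iint h(t,u)\,dt\,du.$$

*Proof.* If the new rank is $v'>0$, then $e^{-s}=v'/v$. Insert the density (2) and integrate first over $(t,u)$. The coefficient of $h(t',u')$ is $\int_{v'}^\infty k(v')^kv^{-k-1}\,dv=1$. ∎

Taking $h$ to be the indicator of a null set and applying Fubini's theorem, we see that updates preserve absolute continuity of the law of $(\theta,u)$. Under a random start, the iterates therefore avoid any given null set. In particular, almost surely $f$ is differentiable at every iterate, and no update is skipped.

LEMMA A.2. *If $\Lambda(t,u)>0$, and $\psi$ is locally Lipschitz on $\mathbb R$ with $\psi'\le1$ almost everywhere, then*

$$\mathrm E_{t,u}[\psi(t')\phi'(t')]\le k\,\mathrm E_{t,u}[\phi(t)-\phi(t')].$$

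*Proof.* Put $y_0=\phi(t)$ and $v=\Lambda(t,u)$, and define

$$w(y)=kv^{-k}M(y)^{k-1}1_{\{y<y_0\}},\qquad W(y)=\int_y^\infty w(z)\,dz.$$

Note that $0\le w\le k/v$. At most countably many level sets $\{\phi=y\}$ have positive length, and $\phi'=0$ almost everywhere on each of them. Off these sets, the density of $t'$ is $w\circ\phi$. The function $W\circ\phi$ is nonnegative, Lipschitz and compactly supported. By the change of variables formula, its derivative is $-(w\circ\phi)\phi'$ almost everywhere. Integration by parts and Fubini's theorem give

$$\mathrm E_{t,u}[\psi(t')\phi'(t')]=\int (W\circ\phi)\,\psi'\le\int W\circ\phi=\int w(y)M(y)\,dy=k\int_{-\infty}^{y_0}\Big[\frac{M(y)}v\Big]^kdy.$$

For $y<y_0$, the sets $\{\phi\le y\}\times(0,1)$ and $\{\Lambda\le M(y)\}$ differ by a null set. Hence $[M(y)/v]^k=\Pr[\phi(t')\le y]$, and the last integral equals $\mathrm E_{t,u}[y_0-\phi(t')]$. ∎

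For $\eta>0$, the function $\exp\{\eta k(\phi-y_0)\}$ generates the same update as $\phi$. Applying Lemma A.2 to it and rearranging yields

$$(\mathrm A.1)\qquad \mathrm E_{t,u}\Big\{[1+\eta\psi(t')\phi'(t')]\,e^{-\eta k[\phi(t)-\phi(t')]}\Big\}\le1.$$

Let $e_j$ be the $j$th coordinate vector. Call a locally Lipschitz field $\psi:\mathbb R^d\to\mathbb R^d$ *admissible* if $\psi_j(\theta+te_j)-t$ is nonincreasing in $t$ for all $\theta$ and $j$. The next lemma does not assume convexity.

LEMMA A.3. *Use a random start. Let $\psi$ be admissible, put $a_j=\psi_j\,\partial_jf$, and suppose that $\sum_ja_j^2\le B^2$ almost everywhere on $K$, where $B>0$. For each $m$, with probability at least $1-\alpha$,*

$$(\mathrm A.2)\qquad \sum_{l=1}^m\sum_{j=1}^da_j(\theta^l)\le d\sum_{l=1}^mk_l[f(\theta^{l-1})-f(\theta^l)]+B\big(3\sqrt{dmH_m}+2dH_m\big).$$

*Proof.* Redefine the $a_j$ as 0 outside $K$ and on the null set where differentiability or the bound fails. Fix $0<\eta\le1/(2B)$, so that $|\eta a_j|\le\frac12$. Set

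$$\nu(\theta)=\frac1d\sum_{j=1}^d\frac1{1+\eta a_j(\theta)},\qquad b_j(\theta)=\frac1{[1+\eta a_j(\theta)]\,\nu(\theta)},$$

and observe that $d^{-1}\sum_jb_j=1$ everywhere. Let $s_l$ be the exponential variable of iteration $l$, and let $D_l=f(\theta^{l-1})-f(\theta^l)$. Consider the three positive products

$$X_m=\prod_{l=1}^m[1+\eta a_{j_l}(\theta^l)]e^{-\eta k_lD_l},\qquad Y_m=\prod_{l=1}^me^{-s_l}b_{j_l}(\theta^l),\qquad Z_m=\prod_{l=1}^me^{s_l/2}.$$

Inequality (A.1), applied conditionally on the past and on $j_l$, shows that $\mathrm EX_m\le1$. Since $\mathrm Ee^{s_l/2}=1+1/(2k_l-1)\le1+1/k_l$, we also have $\mathrm EZ_m\le\exp(\sum_l1/k_l)$.

To handle $Y_m$, we claim that

$$\mathrm E[Y_l\,h(\theta^l,u^l)]\le(\sup\rho)\iint h(\theta,u)\,d\theta\,du$$

for all Borel $h\ge0$. This is clear for $l=0$. For $l>0$, conditioning on the past turns the left side into $\mathrm E[Y_{l-1}\tilde h(\theta^{l-1},u^{l-1})]$. Here $\tilde h$ is the average over $j$ of the expected value of $e^{-s}b_jh$ after an update of coordinate $j$. Lemma A.1, applied on each line parallel to $e_j$, gives

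$$\iint\tilde h=\frac1d\sum_j\iint b_jh=\iint h,$$

and the claim follows by induction. The descent property keeps the iterates in $K$, so the choice $h=1_K$ gives $\mathrm EY_m\le V$.

In the product $X_mY_mZ_m^2$, the factors involving $j_l$ and $s_l$ cancel. Hölder's inequality therefore yields

$$\mathrm E\exp\Big\{\frac14\sum_{l=1}^m[-\log\nu(\theta^l)-\eta k_lD_l]\Big\}=\mathrm E\big[X_m^{1/4}Y_m^{1/4}Z_m^{1/2}\big]\le V^{1/4}\exp\Big(\frac12\sum_{l=1}^m\frac1{k_l}\Big).$$

By Markov's inequality, $\sum_l[-\log\nu(\theta^l)-\eta k_lD_l]\le H_m$ with probability at least $1-\alpha$. Because $1/(1+x)\le1-x+2x^2$ for $x\ge-\frac12$,

$$-\log\nu\ge1-\nu\ge\frac1d\Big(\eta\sum_ja_j-2\eta^2B^2\Big).$$

On the same event, the left side of (A.2) is consequently at most

$$d\sum_lk_lD_l+2\eta B^2m+\frac{dH_m}\eta.$$

For the choice $\eta=B^{-1}\min\{\frac12,\sqrt{dH_m/(2m)}\}$, the last two terms total at most $B(\sqrt{8dmH_m}+2dH_m)$. ∎

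*Proof of Proposition 1.* The field $\psi(\theta)=\theta-\theta^*$ is admissible, and we may take $B=G$. Convexity gives $\sum_ja_j(\theta^l)\ge\Delta_l$. Thus, with probability at least $1-\alpha$,

$$(\mathrm A.3)\qquad \sum_{l=1}^m\Delta_l\le d\sum_{l=1}^mk_l(\Delta_{l-1}-\Delta_l)+G\big(3\sqrt{dmH_m}+2dH_m\big).$$

In part (b) we have $dk_l=d+l$, and the first term on the right equals

$$(d+1)\Delta_0+\sum_{l=1}^{m-1}\Delta_l-(d+m)\Delta_m.$$

Cancellation leaves

$$(d+m+1)\Delta_m\le(d+1)\Delta+G\big(3\sqrt{dmH_m}+2dH_m\big).$$

Now put $m=Nd$, divide by $m$, and use $\sum_{l\le m}1/k_l\le d\log(1+N)$.

For part (a), take $\alpha=m^{-2}$. Since $k_m\to\infty$, we have $H_m=o(m)$. By the Borel–Cantelli lemma, almost surely (A.3) holds for all large $m$. Suppose that $\lim\Delta_m>0$ on such a path. Then there are constants $c,C>0$ with $\sum_{l\le m}(k_lD_l-c)\ge-C$ for all $m$. The weights $1/k_l$ are nonincreasing and at most 1, so summation by parts gives

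$$\sum_{l\le m}\Big(D_l-\frac c{k_l}\Big)\ge-C.$$

This is impossible because $\sum_lD_l\le\Delta$ and $\sum_l1/k_l=\infty$. The assertion about cluster points follows from continuity.

Conversely, if $\sum_l1/k_l<\infty$, take $d=1$ and $f(\theta)=|\theta|$. Then $|\theta^m|=|\theta^0|\exp(-\sum_{l\le m}s_l)$ has a positive limit almost surely. If the $k_m$ are bounded, apply Proposition 6(b) with $A$ large. ∎

*Proof of Proposition 2.* Let $\Pi$ be the Euclidean projection onto the set of minimum points, and put $\psi(\theta)=\theta-\Pi(\theta)$. Projection onto a closed convex set is Lipschitz and monotone. Hence $\Pi_j(\theta+te_j)$ is nondecreasing in $t$, and $\psi$ is admissible. Convexity gives $\sum_j\psi_j\partial_jf\ge f-f^*$.

Put $\tau=\Delta\exp[-m/(4dk_m)]$. The function $\log(f-f^*+\tau)$ generates the same iterates as $f$. We apply Lemma A.3 to it with $B=\kappa$, which is permitted by (6). The hypothesis $dH_m\le m/(200\kappa^2)$ bounds the last term of (A.2) by $(3/\sqrt{200}+1/100)m<0.23m$. With probability at least $1-\alpha$, therefore,

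$$(\mathrm A.4)\qquad \sum_{l=1}^m\frac{\sum_j\psi_j(\theta^l)\,\partial_jf(\theta^l)}{\Delta_l+\tau}\le dk_m\log\frac{\Delta+\tau}{\Delta_m+\tau}+0.23m.$$

If $\Delta_m>\tau$, then every summand on the left is at least $\frac12$. Since $\tau\le\Delta$, the right side is at most $dk_m\log(\Delta/\tau)+0.23m=0.48m$. This contradiction shows that $\Delta_m\le\tau$.

For a constant $k\ge800d\kappa^2$, the sum in (5) contributes at most $m/2$ to $200\kappa^2dH_m$. This gives the final assertion. ∎

*Proof of Proposition 3.* We may assume that $\Delta=\Delta_0>0$. Let $g$ be the loss in (1), and keep the field $\psi$ of the previous proof.

All residuals are nonzero initially. An update that is not skipped draws $t'$ from a density, and a nonzero residual vanishes at no more than one point of the line. Almost surely, then, all residuals stay nonzero, and so does every coefficient that has moved. It follows that $g$ is differentiable at every iterate. For the intercept, or for a coefficient that has already moved, $\phi$ is affine near the current value, and the update is never skipped. A coefficient still at 0 moves when selected precisely if $|\partial_jg|\ge\lambda$.

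Each time an unmoved coefficient satisfies $|\partial_jg(\theta^l)|\ge\lambda$, it has conditional probability $1/d$ of moving at the next iteration. By the conditional Borel–Cantelli lemma, this situation arises only finitely often. For all large $l$, the vector with entries $\partial_jf(\theta^l)$ for $j\in S$ and 0 for $j\notin S$ is thus a subgradient of $f$. Hence

$$(\mathrm A.5)\qquad \sum_{j\in S}\psi_j(\theta^l)\,\partial_jf(\theta^l)\ge\Delta_l\qquad\text{for all large }l.$$

Now fix a time $m_0$ and a set $S_0$ that contains the intercept and satisfies $k_\infty\ge800|S_0|\kappa^2$. Consider the restricted algorithm on the subspace $\mathbb R^{S_0}$. It selects among all $d$ coordinates but skips every $j\notin S_0$. The proof of Lemma A.3 applies to it if we use Lebesgue measure on the subspace, put $a_j=0$ for $j\notin S_0$, and put $s_l=0$ on skipped updates. Indeed, Lemma A.1 and inequality (A.1) are trivial for these updates. Since now $\mathrm Ee^{s_l/2}\le1+|S_0|/(dk_l)$, the sum in (5) may be multiplied by $|S_0|/d$.

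Start the restricted algorithm at time $m_0$ from the uniform distribution on $K\cap\mathbb R^{S_0}$, assuming this set has positive measure. With $\alpha=m^{-2}$, the modified constants satisfy

$$\limsup_{m\to\infty}\frac{dH_m}m\le\frac{2|S_0|}{k_\infty}\le\frac1{400\kappa^2}.$$

By the Borel–Cantelli lemma, almost surely (A.4) holds for all large $m$, with $\tau=\tau_m=\Delta\exp[-m/(4dk_m)]$ and with the sums restricted to $l>m_0$ and $j\in S_0$. This almost sure statement carries over to every absolutely continuous starting distribution on $K\cap\mathbb R^{S_0}$. Labels are irrelevant because $f$ is convex.

Return to the actual algorithm, and consider the event that exactly the parameters in $S_0$ have moved by time $m_0$. For each pattern of selected coordinates and skipped updates, the nonzero increments have an absolutely continuous joint law. The vector $\theta^{m_0}-\theta^0$ is their image under a linear map onto $\mathbb R^{S_0}$. On this event, $\theta^{m_0}$ is therefore absolutely continuous on $K\cap\mathbb R^{S_0}$. In particular, the event is null if that set is null.

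Couple the actual and restricted algorithms from time $m_0$ so that they agree until a coefficient outside $S_0$ moves. If $S=S_0$, they agree forever, and the restricted form of (A.4) holds for all large $m$. Each summand on its left side is at least $-\kappa\sqrt d$. If $\Delta_m>\tau_m$, then (A.5) shows that all but a fixed finite number of the summands are at least $\frac12$. We obtain $m/2-O(1)\le0.48m$, which fails for large $m$. Because there are only countably many pairs $(m_0,S_0)$, the proposition follows. ∎

*Proof of Proposition 4.* Write $\mathcal H(q)=-\int q\log q$ for the entropy of a density $q$ and KL for Kullback–Leibler divergence. Let $q$ and $q'$ be the densities of $(\theta,u)$ before and after an update of coordinate $j$. Integrating (2) over $(t,u)$ shows that $\sup q'\le\frac k{k-1}\sup q$. Since $k\ge2$, these densities are bounded and have bounded support, and their entropies are finite.

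Let $z$ collect the coordinates other than $\theta_j$, and let $r(z,v)$ be the density of $(z,\Lambda)$ under $q$. It too is bounded with bounded support. For $s\ge0$, define the probability density

$$q_s(\theta,u)=e^s\,r\big(z,e^s\Lambda(\theta_j,u)\big).$$

The substitution $v=e^sv'$ in (2) shows that $q'=\mathrm Eq_s$, where $s$ is exponential with mean $1/k$. Since $\Lambda$ preserves measure, $\mathcal H(q_s)=\mathcal H(q_0)-s$. Furthermore, $q_0$ is a function of $(z,\Lambda)$, and this pair has the same law under $q$ and $q_0$. Hence $\mathcal H(q_0)-\mathcal H(q)=\mathrm{KL}(q\|q_0)$. Together these facts give

$$I:=\mathcal H(q')-\mathcal H(q)+\frac1k=\mathrm{KL}(q\|q_0)+\mathrm E\,\mathrm{KL}(q_s\|q').$$

If $\tilde s$ is an independent copy of $s$, then $|s-\tilde s|$ has the same law as $s$. A change of scale in $v$ gives $\|q_s-q_{\tilde s}\|_1=\|q_0-q_{|s-\tilde s|}\|_1$. It follows that

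$$\|q_0-q'\|_1\le\mathrm E\|q_0-q_s\|_1=\mathrm E\|q_s-q_{\tilde s}\|_1\le2\,\mathrm E\|q_s-q'\|_1.$$

Pinsker's inequality $\|q-\tilde q\|_1^2\le2\,\mathrm{KL}(q\|\tilde q)$ and the Cauchy–Schwarz inequality now give

$$\|q-q'\|_1\le\sqrt{2\,\mathrm{KL}(q\|q_0)}+\sqrt{8\,\mathrm E\,\mathrm{KL}(q_s\|q')}\le\sqrt{10I}.$$

Let $I_i$ be the total of the quantities $I$ over sweep $i$. Any two densities in that sweep are within $\sqrt{10dI_i}$ of each other in $L^1$. The initial entropy is at least $-\log\sup\rho$, and the final entropy is at most $\log\operatorname{vol}(K)$. Telescoping therefore gives

$$\sum_{i=1}^NI_i\le\log V+d\log(1+N).$$

Put $a_j=(\theta_j-\theta^*_j)\partial_jf$ and $E_i=\mathrm E\Delta_{id}$. Convexity gives $E_i\le\sum_j\mathrm Ea_j(\theta^{id})$. In the $j$th term, replace $\theta^{id}$ by the iterate just after coordinate $j$ is updated in sweep $i$. The total error is at most $G_1\sqrt{10dI_i}$. Lemma A.2 then yields

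$$E_i\le(i+1)(E_{i-1}-E_i)+G_1\sqrt{10dI_i}.$$

Equivalently, $(i+2)E_i-(i+1)E_{i-1}\le G_1\sqrt{10dI_i}$. Summing on $i$ gives

$$(N+2)E_N\le2\Delta+G_1\Big(10dN\sum_{i=1}^NI_i\Big)^{1/2},$$

which implies the stated bound. Almost sure convergence follows because $\Delta_m$ is nonincreasing. ∎

*Proof of Proposition 5.* Let $\xi(z)$ be the unit vector in the direction of the shortest element of $Q_{\delta/2}(z)$, with $\xi(z)=\mathbf 0$ when that element vanishes. The sets $Q_{\delta/2}(z)$ are compact, convex and upper semicontinuous in $z$, so $\xi$ is Borel measurable. Define $\psi(\theta)$ as $\delta/2$ times the average of $\xi$ over the cube of side $\delta$ centered at $\theta$. Shifting the cube by $t$ along an axis changes each component of the average by at most $2|t|/\delta$. Hence $\psi$ is admissible, and we may take $B=L\delta/2$.

If $f$ is differentiable at $\theta$ and $z$ lies in the cube, then $\nabla f(\theta)\in Q_{\delta/2}(z)\subset Q_\delta(\theta)$. The variational characterization of the shortest element of a convex set gives

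$$\langle\nabla f(\theta),\xi(z)\rangle\ge\gamma_{\delta/2}(z)\ge\gamma_\delta(\theta).$$

Thus $\sum_ja_j\ge\frac\delta2\gamma_\delta$. The displayed bound follows from (A.2) and the inequality $\sum_lk_lD_l\le k_m\Delta$. It holds for every $m$ if we read $N$ as $m/d$.

For the last assertion, take $\alpha=m^{-2}$. Almost surely the average of $\gamma_\delta(\theta^l)$ tends to 0 for every rational $\delta>0$. Let $U$ be an open set containing the stationary points. By upper semicontinuity, each $\theta\in K\setminus U$ has $\gamma_\delta(\theta)>0$ for some $\delta$. Then $\gamma_{\delta/2}\ge\gamma_\delta(\theta)$ on a neighborhood of $\theta$. Compactness provides a single rational $\delta$ for which $\gamma_\delta$ is bounded away from 0 on $K\setminus U$. The fraction of iterates in this set must tend to 0. ∎

*Proof of Proposition 6.* Put $q=(A+1)/(A-1)$ and $\tilde f(\theta)=A|\theta_1-\theta_2|+\theta_1+\theta_2$. Along either coordinate, the graph of $\tilde f$ is V-shaped, with vertex on the diagonal and slopes $-(A-1)$ and $A+1$. We have $\tilde f\le f_A$, with equality where $\theta_1+\theta_2\ge0$. A chord of $\tilde f$ lying in the half plane $\theta_1+\theta_2>1$ is therefore also a chord of $f_A$, and the two functions agree on it.

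Start with $\theta_1+\theta_2>\frac32$. It suffices to analyze the updates for $\tilde f$ and to show that the chords through the successive iterates have total length less than $\frac12$. By induction they then all lie in the half plane $\theta_1+\theta_2>1$, where $f_A>1$.

Let $w_m=|\theta_1^m-\theta_2^m|$. Along either coordinate, the height of $\theta^m$ above the vertex lies between $(A-1)w_m$ and $(A+1)w_m$, and the chord has length at most $(1+q)w_m$. In part (a), each update multiplies the height by at most $1-\omega$, so $w_{m+1}\le(1-\omega)q\,w_m$. The hypothesis on $A$ gives $(1-\omega)q<1$. The total length is thus at most a constant times $w_0$, and it is less than $\frac12$ for all starts near $(1,1)$.

In part (b) we may assume $w_0>0$, since otherwise nothing moves. Let $h_m$ be the height of $\theta^m$ above the vertex along coordinate $j_m$. By (3), each update lands on the left branch with probability $(A+1)/(2A)$, independently of the past, of $j_m$ and of $s_m$. A point on the left branch for one coordinate is on the right branch for the other. Consequently,

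$$h_{m+1}=e^{-s_{m+1}}q^{\zeta_m}h_m,$$

where $\zeta_m=0$ if $j_{m+1}=j_m$. Otherwise $\zeta_m$ is $1$ or $-1$ according as update $m$ landed on the left or on the right.

The $\zeta_m$ are independent and identically distributed with mean $1/(2A)$, and the $k_ms_m$ are independent standard exponentials. The law of large numbers and the inequality $\log q<2/(A-1)$ imply that almost surely

$$\limsup_{m\to\infty}\frac1m\log\frac{h_m}{h_1}\le\frac{\log q}{2A}-\frac1{A(A-1)}<0.$$

Since $h_1\le(A+1)w_0$ and $w_m\le h_m/(A-1)$, the total length of the chords is at most $w_0T$. Here $T$ is a finite random variable whose law does not depend on the start. For all sufficiently small $w_0$, we have $\Pr(w_0T<\frac12)\ge\frac12$. ∎
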